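# The Redundancy of Algorithm Context Under the Predictive Selection Rule

Claude

*Autonomous unpublished manuscript*

***Abstract*—Weinberger, Rissanen, and Feder proved that algorithm Context, with a penalized two-pass test and search depth $\log_d t$ at time $t$, has optimal redundancy on $d$-ary tree sources. They suggested that the penalty can be dropped if each node is compared with its father by predictive code lengths. We analyze that penalty-free rule for tree sources with positive transition probabilities. A superfluous node that receives a fraction $\pi$ of its father's occurrences wins the comparison with probability $t^{-\alpha+o(1)}$, where $\alpha=(d-1)(\pi^{-1/2}-1)/4$ for $\pi\ge1/4$ and $\alpha=(d-1)(1/2-\pi)$ otherwise. For search depth $c\log t$ we find the critical value $c^*$ of every such source. Below it the redundancy is optimal. For $c^*<c\le1/H$, where $H$ is the entropy rate, the redundancy is $n^{\gamma+o(1)}$, almost surely and in the mean, with an explicit $\gamma>0$. The depth $\log_d t$ is always supercritical, and for independent equiprobable symbols it gives linear redundancy. No $c>0$ is small enough for all sources, but every depth $o(\log t)$ that tends to infinity gives an optimal universal source.**

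***Index Terms*—Universal coding, Context algorithm, tree sources, predictive MDL, redundancy, large deviations.**

## I. Introduction

A context-selection code must decide, before each symbol, how much of the past to condition on. Algorithm Context [1] does this by local comparisons in a tree of counts. In the version of Weinberger, Rissanen, and Feder [2], a node is retained at time $t$ if its own statistics encode its occurrences better than those of its father, by a margin of $C\log(t+1)$. The search is limited to depth $g(t)=\log_d t$, where $d$ is the alphabet size. For $C>2(d+1)$ they showed that the redundancy $R_n$ on a tree source with $K$ leaves and positive transition probabilities satisfies

$$R_n\le \frac{K(d-1)}2\log n+O(1) \tag{1}$$

almost surely and in the mean. By Rissanen's lower bound [3], the coefficient cannot be lowered except on a null set of parameters.

The code lengths in this comparison use maximum-likelihood parameters. Section III of [2] points to an alternative, attributed there to Furlan [4], in which one compares the code lengths that the two nodes have accumulated sequentially. Each node then pays for learning its own parameters, and it is asserted in [2] that the margin becomes unnecessary. This would improve the construction by removing its tuning constant. The predictive rule was set aside in [2] because it was hard to analyze.

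In this paper we determine how far that improvement is possible. The difficulty is that the father's code length on a *subset* of its occurrences depends on the order of the data, and not only on the counts. Suppose that the son is superfluous and receives a fraction $\pi$ of the father's occurrences. Its advantage then drifts downward like $-\frac12(d-1)(1-\pi)\log t$, which is the implicit penalty anticipated in [2]. The advantage also contains a martingale that accumulates fluctuations from every time scale. We show that the drift is overcome with probability $t^{-\alpha(\pi)+o(1)}$, where

$$\alpha(\pi)=\begin{cases}\dfrac{d-1}{4}\left(\dfrac1{\sqrt\pi}-1\right), & \pi\ge 1/4\\[2mm] (d-1)\left(\dfrac12-\pi\right), & \pi<1/4.\end{cases} \tag{2}$$

For a fair coin the exponent is only $(\sqrt2-1)/4\approx0.104$.

Balancing this probability against the number of nodes searched gives a critical depth for each source. For the fair coin it is

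$$\frac{4\sqrt2-5}{7}\,\log_2t\approx0.094\log_2t, \tag{3}$$

and no binary source in the class allows more. Below the critical depth, (1) holds. Above it, up to depth $H^{-1}\log t$ where $H$ is the entropy rate, the redundancy is a power of $n$ whose exponent we compute. In particular, at the depth used in [2] the penalty-free rule violates (1) on *every* source in the class, and on a fair coin it does not even attain the entropy. On the other hand, the assertion in [2] becomes correct when the depth grows to infinity more slowly than $\log t$. The theorems of [2], which concern the penalized rule, are not affected.

Later work has dealt with criteria that are functions of the counts. Bühlmann and Wyner [5] and Garivier and Leonardi [6] proved consistency of two-pass versions of Context with sufficiently large logarithmic thresholds. Van Handel [7] showed that a penalty of order $\log\log n$ per parameter suffices for Markov order estimation under a suitable logarithmic cutoff. The closest results concern minimization of the total Krichevsky–Trofimov code length. Csiszár and Shields [8] showed that this order estimator is inconsistent for equiprobable symbols when the order is unrestricted. Csiszár [9], and Csiszár and Talata [10] for trees, proved its consistency at depth $o(\log n)$. These results do not cover the order-dependent statistic studied here. They also give neither a critical depth nor the redundancy incurred beyond it, and we know of no earlier analysis of the father–son predictive rule that does.

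Our proofs use a form of the large-scale typicality of [8], [9] and, as in [6], exponential martingales over geometric ranges of counts. A rate function with two regimes, one of which calls for a time-dependent change of measure, is familiar from Gaussian quadratic forms [11], [12].

Section II fixes the notation for sources, and Section III defines the rule. The results are stated in Section IV and proved in Appendixes I–III. Section V gives a consequence for prediction.

## II. Tree Sources

Let $A=\{0,\dots,d-1\}$ with $d\ge2$. Logarithms are natural. Words are written in time order, so the sons of a node $w$ are the words $bw$, $b\in A$, and the ancestors of $w$ are its suffixes. A tree is *complete* if each internal node has all $d$ sons.

Throughout, a *tree source* consists of a finite complete tree $T$ with $K$ leaves and a **strictly positive** distribution $P(\cdot|s)$ at each leaf $s$. The symbol $x_{t+1}$ is drawn from the distribution at the leaf that is a suffix of $\cdots x_{t-1}x_t$. As in [2], we take $x_t=0$ for $t\le0$ and assume that $T$ is minimal. We write $\Pr$ and $E$ for this process, $\rho$ for its smallest transition probability, and $H$ for its entropy rate. The stationary probability of a word $w$ is $P(w)$, and $P(a|w)=P(wa)/P(w)$. The *uniform source* emits independent equiprobable symbols.

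A node $bw$ outside $T$ is called *superfluous*. It satisfies $P(\cdot|bw)=P(\cdot|w)$, and its *share* is $\pi=P(bw)/P(w)$. Fix an integer $m\ge1$ not smaller than the depth of $T$. If $|w|\ge m$, the share depends only on $b$ and the first $m$ symbols of $w$. For shorter $w$ it is an average of such values. Hence there are finitely many shares, all in $(0,1)$, and the largest is

$$\pi^*=\max_{b\in A,\ s\in A^m}P(bs)/P(s). \tag{4}$$

We shall need to count words of a given probability. For real $\beta$, form the matrix indexed by $A^m$ whose entry for the transition from $s$ on the symbol $a$ is $P(a|s)^\beta$, all other entries being zero. Let $\psi(\beta)$ be the logarithm of its largest eigenvalue. For a memoryless source, $\psi(\beta)=\log\sum_aP(a)^\beta$. The following facts are standard consequences of Perron–Frobenius theory; see [13, Sec. 3.1].

The function $\psi$ is real analytic and convex, with $\psi(0)=\log d$, $\psi(1)=0$, and $\psi'(1)=-H$. It is therefore strictly convex unless $H=\log d$, that is, unless the source is uniform. Moreover,

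$$\sum_{|w|=l}P(w)^\beta=O\big(e^{l\psi(\beta)}\big). \tag{5}$$

Normalizing the matrix gives an ergodic chain that assigns to $w$ a probability within constant factors of $P(w)^\beta e^{-|w|\psi(\beta)}$. Its entropy rate is $\psi(\beta)-\beta\psi'(\beta)>0$. The ergodic theorem for this chain yields sets $\mathcal W_l\subset A^l$ with

$$|\mathcal W_l|\ge e^{l(\psi(\beta)-\beta\psi'(\beta))-o(l)},\qquad P(w)=e^{l\psi'(\beta)+o(l)}\ \text{ uniformly on }\mathcal W_l. \tag{6}$$

The first $m$ symbols of these words can be prescribed, since attaching a fixed prefix changes $P(w)$ by a bounded factor.

## III. The Predictive Selection Rule

A word $v$ is *visited* at time $i$ if it is a suffix of $\cdots x_{i-1}x_i$. Let $N_t(v)$ be the number of visits at times $0\le i<t$, and let $N_t(v,a)$ count those with $x_{i+1}=a$. These are the complete counts analyzed in [2]. The Krichevsky–Trofimov estimate [14] is

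$$\hat P_t(a|v)=\frac{N_t(v,a)+1/2}{N_t(v)+d/2}. \tag{7}$$

The *predictive advantage* of $bw$ over its father is

$$\Delta_t(bw)=\sum_{0\le i<t:\ bw\text{ visited at }i}\log\frac{\hat P_i(x_{i+1}|bw)}{\hat P_i(x_{i+1}|w)}. \tag{8}$$

This is the statistic (13) of [2], with sequential estimates in place of maximum-likelihood estimates.

The candidate nodes form an increasing sequence of trees $\mathcal T_t$, grown from the root by rules 1) and 2) of [2, Sec. III]. Those rules extend the current path by one node whenever the updated symbol count at its deepest node is at least two. We use only two consequences. Every node other than the root has been visited before it enters the tree. Also, once the father of $v$ is in the tree, $d+1$ further visits to $v$ put $v$ in the tree. In particular,

$$N_t(v)\ge(d+1)|v|\quad\Longrightarrow\quad v\in\mathcal T_t. \tag{9}$$

A node $v\in\mathcal T_t$ other than the root *wins* at time $t$ if

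$$\Delta_t(v)\ge0\quad\text{and}\quad|v|\le g(t). \tag{10}$$

Let $T_t$ be the smallest complete tree that contains the root and all the winners. The selected context $s_t$ is the longest suffix of the past in $T_t\cap\mathcal T_t$, and $x_{t+1}$ is encoded with $\hat P_t(\cdot|s_t)$. The redundancy is

$$R_n=\sum_{t=0}^{n-1}\log\frac{\Pr(x_{t+1}|x_1\cdots x_t)}{\hat P_t(x_{t+1}|s_t)}. \tag{11}$$

The construction is thus (14)–(17) of [2], with the predictive statistic and no penalty. All the results also hold if $\Delta_t(v)>0$ is required in (10). We make no claims about other features of the implementation in [4].

## IV. Main Results

Write $\alpha=\alpha(\pi^*)$, as given by (2) and (4). Since the function in (2) is decreasing, this is the smallest exponent of any superfluous node. Define

$$c^*=\frac{\alpha}{\psi(-\alpha)},\qquad \gamma(c)=\min_{-\alpha\le\beta\le1}\big[\beta+c\,\psi(\beta)\big]. \tag{12}$$

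For $c>0$, the sign of $\gamma(c)$ is that of $c-c^*$. Indeed, the bracket is positive on $[0,1]$, while for $\beta<0$ the ratio $\psi(\beta)/(-\beta)$ has the positive derivative $(\psi-\beta\psi')/\beta^2$.

*Theorem 1:* Let the rule of Section III be applied to a tree source with positive transition probabilities.

a) Suppose that $g(t)\to\infty$ and that $g(t)\le c\log t$ for all large $t$, where $c<c^*$. Then almost surely $T_t=T$ for all large $t$, and (1) holds almost surely and in the mean.

b) Suppose that $g(t)=c\log t$, where $c^*<c\le1/H$. Then $\gamma(c)>0$, and

$$R_n=n^{\gamma(c)+o(1)}\ \text{ almost surely},\qquad ER_n=n^{\gamma(c)+o(1)}. \tag{13}$$

As in [2], the constant in the almost sure form of (1) depends on the sequence. The exponent $\gamma(c)$ runs from $0$ at $c=c^*$ to $1$ at $c=1/H$. At $c=c^*$ our proof gives only $ER_n\le n^{o(1)}$, and we prove no lower bound for $c>1/H$.

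Convexity gives $\psi(-\alpha)\ge(1+\alpha)\log d$, so

$$c^*\le\frac{\alpha}{1+\alpha}\cdot\frac1{\log d}, \tag{14}$$

with equality for the uniform source. Binary sources have $\pi^*\ge1/2$, which yields (3). For a fair coin and $g(t)=x\log_2t$ with $0.094\le x\le1$, the exponent in (13) is $x-(1-x)(\sqrt2-1)/4$. At the depth used in [2], the lower bound for the uniform source can be sharpened.

*Theorem 2:* For the uniform source and $g(t)=\log_dt$, there is a constant $\epsilon_d>0$ such that $\liminf R_n/n\ge\epsilon_d$ almost surely and $\liminf ER_n/n\ge\epsilon_d$.

Theorems 1 and 2 are proved in Appendixes II and III. The key to Theorem 1 is the error probability of a single comparison. Appendix I establishes it in a form that is uniform over nodes of logarithmic depth.

*Lemma 1:* For a fixed superfluous node $bw$ with share $\pi$,

$$\Pr\{\Delta_t(bw)\ge0\}=t^{-\alpha(\pi)+o(1)}. \tag{15}$$

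For the class of tree sources as a whole we obtain the following.

*Corollary 1:*

a) With $g(t)=\log_dt$, the redundancy grows as a positive power of $n$ on every tree source.

b) For each $c>0$, the choice $g(t)=c\log t$ gives such growth on some memoryless source.

c) If $g(t)\to\infty$ and $g(t)=o(\log t)$, then (1) holds for every tree source, and $\Pr\{T_t\ne T\}=t^{-\alpha+o(1)}$.

A small penalty does not change this picture. Except for Theorem 2, and the conclusions for the uniform source at depth $\log_dt$ that rest on it, the proofs apply as written when the zero in (10) is replaced by any nonnegative margin $o(\log t)$.

## V. An Application: Sequential Prediction

In [2, Sec. V] the universal source is used to guess the next symbol. The expected number of errors is shown to exceed that of the optimal predictor by a bounded amount, and the proof uses the summability of $\Pr\{T_t\ne T\}$. For the predictive rule with $g(t)\to\infty$, Lemma 1 shows that this series diverges on every binary tree source. The conclusion nevertheless survives, even at some depths where (1) fails.

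*Proposition 1:* Suppose that $g(t)\to\infty$ and $g(t)\le c\log t$ for large $t$, where $c<1/\log(1/\rho)$. Guess $x_{t+1}$ by a symbol that maximizes $\hat P_t(\cdot|s_t)$. Then the expected number of errors in $n$ steps exceeds that of the predictor that knows the source by $O(1)$.

*Proof:* Let $n/2\le t<n$. Every word of length at most $g(t)$ has probability at least $n^{-1+\epsilon}$, for a fixed $\epsilon>0$. On the event $\mathcal G_n$ of Lemma 2 below, $s_t$ lies at or below the true leaf, by (A17). By (A1), its estimate is then within $o(1)$ of the true distribution. For large $n$ the guess is therefore optimal. The excess is at most a constant plus the sum of $n\Pr(\mathcal G_n^c)$ over powers of two, which is finite. ∎

For example, on the memoryless source with probabilities $0.4$ and $0.6$, the depth $\frac12\log_2t$ gives a bounded excess of prediction errors and a polynomial excess of code length.

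## Appendix I
## Proof of Lemma 1

Fix $c>0$ and put $L=\log n$. All nodes considered have length at most $cL$. Estimates hold as $n\to\infty$, uniformly over these nodes. The notation $\tilde O(\cdot)$ hides a fixed power of $L$. We use Ville's inequality: a nonnegative supermartingale of initial mean at most one ever reaches $e^x$ with probability at most $e^{-x}$.

*Lemma 2:* Let $\mathcal G_n$ be the event that

$$\big|N_t(v,a)-N_s(v,a)-(t-s)P(va)\big|\le L^2\sqrt{(t-s)P(va)}+L^4 \tag{A1}$$

for all $|v|\le cL$, $a\in A$, and $0\le s<t\le2n$. Then $\Pr(\mathcal G_n^c)\le e^{-L^2/5}$ for large $n$.

*Proof:* The chain on $A^m$ converges geometrically. Hence there is an $r=O(L)$ such that, given the symbols up to time $i-r$, the word $va$ ends at time $i\ge r$ with probability $P(va)(1+O(1/n))$. Discard the first $r$ times and split the others into residue classes modulo $r$.

Within a class, the conditionally centered indicators form a martingale with increments bounded by one. Its total conditional variance is at most $\sigma^2=2P(va)((t-s)/r+1)$. By Freedman's inequality [15], it deviates by $x$ with probability at most $2\exp(-x^2/(2\sigma^2+2x))$. For $x=L\sigma+L^2$ this is at most $2e^{-L^2/4}$. Adding the classes gives a deviation $O(L^{3/2}\sqrt{(t-s)P(va)}+L^3)$. There are only $n^{O(1)}$ choices of $v,a,s,t$ and the class. ∎

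Now fix a superfluous node $bw$ with share $\pi$. Put $\bar\pi=1-\pi$, $q=P(\cdot|w)$, and $k=d-1$. Only finitely many pairs $(\pi,q)$ occur.

Choose $\phi:A\to\mathbb R^k$ whose components, together with the constant $1$, form an orthonormal basis of $L^2(q)$. Every distribution on $A$ can be written as $q(a)(1+u\cdot\phi(a))$, where its *coordinate* $u$ is its mean of $\phi$. Its divergence from $q$ is $|u|^2/2+O(|u|^3)$.

Number the visits to $w$ by $j=1,2,\dots$. Let $\chi_j$ indicate that the $j$th visit is a visit to $bw$, and let $\xi_j$ be $\phi$ of the symbol that follows it. The label $\chi_j$ is known before that symbol is drawn from $q$. Write $\Delta_{[J]}$ for the advantage of $bw$ after $J$ visits to $w$, and set

$$y_J=\frac1J\sum_{j=1}^J\xi_j,\qquad z_J=\frac1{\pi J}\sum_{j=1}^J\chi_j\xi_j,\qquad j_0=\lceil e^{\sqrt L}\rceil.$$

*A sum written without limits runs over $j_0<j\le J$.* Note that $\log j_0=o(L)$, while every positive power of $j_0$ dominates every power of $L$. The relations (A2)–(A8) below hold on $\mathcal G_n$ for $j_0\le J\le N_{2n}(w)$, with deterministic error bounds.

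*Averaging.* Let $f(\chi,\xi)$ be a fixed function that has mean zero when $\chi$ is Bernoulli$(\pi)$ and the symbol is drawn independently from $q$. Apply (A1) to the time interval occupied by the visits $i+1,\dots,i'$. Its length times $P(w)$ is $\tilde O(i'-i)$, again by (A1), so

$$\sum_{j=i+1}^{i'}f(\chi_j,\xi_j)=\tilde O(\sqrt{i'-i}). \tag{A2}$$

Call a sequence $p_j$ *slow* if $p_j=\tilde O(j^{-1/2})$ and $p_i-p_j=\tilde O(j^{-3/4})$ whenever $|i-j|\le3\sqrt j$. By (A2), $y_{j-1}$ is slow. For slow scalar sequences $p_j$ and $p'_j$,

$$\sum p_jp'_j\,f(\chi_j,\xi_j)=o(1). \tag{A3}$$

To see this, freeze $p_jp_j'$ on each block $i^2\le j<(i+1)^2$. The frozen term contributes $\tilde O(i^{-2}i^{1/2})$ by (A2), and freezing costs $\tilde O(i\cdot i^{-5/2})$. The total over the blocks is $\tilde O(j_0^{-1/4})$.

*Two summation formulas.* Let $\bar y_j$ be a reference path, put $\bar\xi_j=j\bar y_j-(j-1)\bar y_{j-1}$, and suppose that both are $\tilde O(j^{-1/2})$. Put $\zeta_j=y_j-\bar y_j$, so that $j\zeta_j-(j-1)\zeta_{j-1}=\xi_j-\bar\xi_j$. Then

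$$j|\zeta_j|^2-(j-1)|\zeta_{j-1}|^2=2\zeta_{j-1}\cdot(\xi_j-\bar\xi_j)-|\zeta_{j-1}|^2+\frac{|\xi_j-\bar\xi_j-\zeta_{j-1}|^2}{j}.$$

By (A3) with $f=|\xi|^2-k$, the last terms add up to $k\log(J/j_0)+o(1)$. Therefore

$$\sum\zeta_{j-1}\cdot(\xi_j-\bar\xi_j)=\frac J2|\zeta_J|^2-\frac{j_0}2|\zeta_{j_0}|^2+\frac12\sum|\zeta_{j-1}|^2-\frac k2\log J+o(L). \tag{A4}$$

For $0<\lambda\le1/4$, the increment of $j^{1-\lambda}\zeta_j$ is $j^{-\lambda}(\xi_j-\bar\xi_j-\lambda\zeta_{j-1})+O(j^{-1-\lambda}|\zeta_{j-1}|)$. Hence

$$\sum j^{-\lambda}(\xi_j-\bar\xi_j-\lambda\zeta_{j-1})=J^{1-\lambda}\zeta_J+\tilde O(j_0^{1/2-\lambda}). \tag{A5}$$

*Decomposition of the advantage.* By Stirling's formula, a node that has seen $i$ symbols with empirical distribution $\hat q$ has accumulated, with (7), a log-likelihood ratio against $q$ equal to

$$iD(\hat q\|q)-\frac k2\log(i+1)+O(1).$$

For the son this is $\frac12\pi J|z_J|^2-\frac k2\log J+O(1)$.

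Split the father's log-likelihood ratio over its first $j_0$ visits as $F_0+F_1$, according as $\chi_j=0$ or $1$. Then $Ee^{F_0}=Ee^{F_1}=1$. With $G=j_0|y_{j_0}|^2/2$, we have on $\mathcal G_n$

$$F_0+F_1=G+o(L). \tag{A6}$$

After $j$ visits, the father's estimate has coordinate $y_j+\phi_0/j+\tilde O(j^{-3/2})$, for a constant vector $\phi_0$. Expand the logarithm to second order and apply (A3). The father's log-likelihood ratio over the later visits to the son becomes

$$\sum\chi_j\,y_{j-1}\cdot\xi_j-\frac\pi2\sum|y_{j-1}|^2+o(1).$$

Define $\Gamma_J=-\sum(\chi_j-\pi)\,y_{j-1}\cdot\xi_j$. This is the martingale mentioned in Section I. Using (A4) with $\bar y=0$, we obtain

$$\Delta_{[J]}=\Gamma_J+\frac{\pi J}2\big(|z_J|^2-|y_J|^2\big)-\frac{k\bar\pi}2\log J-F_1+\pi G+o(L). \tag{A7}$$

*Changes of measure.* Let $\kappa(u)=\log\sum_aq(a)e^{u\cdot\phi(a)}=|u|^2/2+O(|u|^3)$. For a sequence $u_j$, put

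$$\ell_J=\sum\big[u_j\cdot\xi_j-\kappa(u_j)\big].$$

Call $u_j$ *predictable* if it is determined before $\xi_j$ is drawn. In that case $e^{\ell_J}$ is a martingale. Whether or not $u_j$ is predictable, if $u_j=p_j+(\chi_j-\pi)p'_j$ with slow vectors $p_j$ and $p_j'$, then (A3) gives

$$\ell_J=\sum\Big[p_j\cdot\xi_j-\frac12|p_j|^2\Big]+\sum\Big[(\chi_j-\pi)p'_j\cdot\xi_j-\frac{\pi\bar\pi}2|p'_j|^2\Big]+o(1). \tag{A8}$$

Both bounds use the constants

$$(\theta,\lambda)=\Big(\frac1{2\sqrt\pi},\frac{1-\sqrt\pi}2\Big)\ \text{ if }\pi\ge\frac14,\qquad(\theta,\lambda)=(1,\pi)\ \text{ if }\pi<\frac14.$$

In either case $0<\theta\le1$, $0<\lambda\le1/4$, and

$$\lambda(1-\lambda)=\theta^2\pi\bar\pi,\qquad\lambda\le\theta\pi,\qquad\frac k2(\theta\bar\pi-\lambda)=\alpha(\pi)>0. \tag{A9}$$

*Lemma 3:* Uniformly in $N\ge1$,

$$\Pr\big(\mathcal G_n\cap\{\Delta_{[J]}\ge0\text{ for some }J\text{ with }N\le J\le N_{2n}(w)\}\big)\le N^{-\alpha(\pi)}n^{o(1)}.$$

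*Proof:* The bound is trivial for $N<j_0^2$, so let $J\ge N\ge j_0^2$. We first choose $u_j$ with hindsight. Take the constant reference path $\bar y_j=z$, where $z=z_J$, and put $\nu=(1-2\lambda)\zeta_J$. Let

$$u_j=z+\lambda\zeta_{j-1}+\nu(J/j)^\lambda-\theta(\chi_j-\pi)\zeta_{j-1}. \tag{A10}$$

On $\mathcal G_n$, both $z$ and $\nu$ are $\tilde O(J^{-1/2})$. Thus (A8) applies, and $j_0|\zeta_{j_0}|^2/2=G+o(1)$.

Introduce the first three terms of (A10) one at a time. The first sum in (A8) then splits into the following three parts, evaluated up to $o(L)$. The second evaluation uses (A4), and the third uses (A5).

$$\sum\Big[z\cdot\xi_j-\frac12|z|^2\Big]=\frac J2\big(|y_J|^2-|\zeta_J|^2\big),$$

$$\sum\Big[\lambda\zeta_{j-1}\cdot(\xi_j-z)-\frac{\lambda^2}2|\zeta_{j-1}|^2\Big]=\lambda\Big(\frac J2|\zeta_J|^2-G-\frac k2\log J\Big)+\frac{\lambda(1-\lambda)}2\sum|\zeta_{j-1}|^2,$$

$$\sum\Big[(J/j)^\lambda\,\nu\cdot(\xi_j-z-\lambda\zeta_{j-1})-\frac12(J/j)^{2\lambda}|\nu|^2\Big]=\frac{1-2\lambda}2J|\zeta_J|^2.$$

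Since $\sum_{j=1}^J(\chi_j-\pi)\xi_j=\pi J(z-y_J)$, the second sum in (A8) equals, up to $o(1)$,

$$\theta\Gamma_J+\frac{\theta\pi J}2\big(|z|^2-|y_J|^2+|\zeta_J|^2\big)-\frac{\theta^2\pi\bar\pi}2\sum|\zeta_{j-1}|^2.$$

When these four expressions are added, the sums of squares cancel by (A9). Substituting (A6) and (A7) gives

$$\ell_J+\theta F_0=\theta\Delta_{[J]}+\alpha(\pi)\log J+\frac J2|y_J|^2+\frac{\theta\pi-\lambda}2J|\zeta_J|^2+(\theta\bar\pi-\lambda)G+o(L). \tag{A11}$$

By (A9), the three terms preceding the error are nonnegative. Thus $\Delta_{[J]}\ge0$ implies

$$\ell_J+\theta F_0\ge\alpha(\pi)\log N-o(L).$$

It remains to remove the hindsight. Let $J_1$ be the power of two with $J_1\le J<2J_1$, and write $\nu(J/j)^\lambda=\nu_1(J_1/j)^\lambda$. For *fixed* $(J_1,z,\nu_1)$, the sequence (A10) is predictable. On $\mathcal G_n$, the pair $(z,\nu_1)$ lies in a deterministic ball of radius $\tilde O(J_1^{-1/2})$. On that ball, the gradient of $\ell_J$ with respect to the pair is $\tilde O(J_1^{1/2})$, by (A2) and summation by parts. Rounding the pair to a deterministic net of $\tilde O(1)$ points therefore changes $\ell_J$ by at most one.

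There are $O(L)$ values of $J_1$. For each of them and each net point, $e^{\theta F_0+\ell_J}$, $J\ge j_0$, is a martingale with mean $Ee^{\theta F_0}\le1$. Ville's inequality and a union bound complete the proof. ∎

We state the converse in a form that will allow many nodes to be treated at once.

*Lemma 4:* For each $\epsilon>0$ there is a $\delta>0$ with the following property. Let $n$ be large, and let $N$ be an integer with $n^\epsilon\le N\le nP(w)$. Let $\mathcal E$ be the event that

$$\Delta_{[J]}\ge\delta L\quad\text{and}\quad N|z_J|^2\ge\delta L\qquad\text{for all }(1-\delta)N\le J\le N.$$

Then there is a positive martingale $M_t$ with $M_0=1$, which changes only on the symbols following the first $N$ visits to $w$, such that

$$M_t\le N^{\alpha(\pi)+\epsilon},\qquad E[M_\infty1_{\mathcal E^c}]=O(e^{-\sqrt L}).$$

*Proof:* Put $\mu_0=k\bar\pi\max\{1-4\pi,0\}/\pi$. Substitution shows that, in both ranges of $\pi$,

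$$\frac{\lambda(k+\mu_0)}{2(1-2\lambda)}=\alpha(\pi).$$

Choose $\mu>\mu_0$ so that the same expression, with $\mu$ in place of $\mu_0$, is less than $\alpha(\pi)+\epsilon/2$. Fix a vector $z^*$ with $N|z^*|^2=\mu\log N$. Take

$$\bar y_j=z^*\big(1-(N/j)^\lambda\big),\qquad u_j=\bar\xi_j+\lambda\zeta_{j-1}+\theta(\chi_j-\pi)(z^*-y_{j-1}). \tag{A12}$$

Let $M$ be $e^{\ell_J}$, stopped at $J=N$ or when $\ell_J$ first exceeds $(\alpha(\pi)+\epsilon/2)\log N$. One step multiplies $M$ by at most $1/\rho$, so the bound on $M$ holds.

Let $\tilde P$ be the law with density $M_\infty$. We must show that $\tilde P(\mathcal E^c)=O(e^{-\sqrt L})$. Outside an event of that $\tilde P$-probability, we may assume the following three facts.

First, $\mathcal G_n$ holds, by Lemma 2 and the bound $M\le n^{O(1)}$.

Second, $F_1\le\sqrt L$ and $G\le L^{3/4}$. These follow from the inequalities of Markov and Azuma, because the law is unchanged through the first $j_0$ visits.

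Third, for each of the finitely many predictable sequences $p_j$ used below, and for all $J$ up to the stopping index,

$$\sum p_j\cdot(\xi_j-u_j)=o\Big(L+\sum|p_j|^2\Big). \tag{A13}$$

To prove this, note that the conditional $\tilde P$-mean of $\xi_j$ is $\nabla\kappa(u_j)=u_j+O(|u_j|^2)$. By Hoeffding's lemma there is a constant $C_0$ for which

$$\exp\Big(x\sum p_j\cdot(\xi_j-\nabla\kappa(u_j))-C_0x^2\sum|p_j|^2\Big)$$

is a $\tilde P$-supermartingale up to the stopping index. Apply Ville's inequality at level $e^{\sqrt L}$ with $x=\pm L^{-1/4}$. All our sequences are $\tilde O(j^{-1/2})$ on $\mathcal G_n$, so replacing $\nabla\kappa(u_j)$ by $u_j$ costs $o(1)$. This gives (A13).

The rest of the argument is deterministic. Take $p_j=\sqrt{L/N}(N/j)^\lambda\mathbf e$ in (A13), for each coordinate vector $\mathbf e$. The term containing $\chi_j-\pi$ is removed by (A3), and (A5) gives

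$$|\zeta_J|=o\big(\sqrt{L/N}\big)\,(N/J)^{1-\lambda}. \tag{A14}$$

Next take $p_j=\zeta_{j-1}$, and write $V_J=\sum|\zeta_{j-1}|^2$. By (A3) and (A4),

$$(1-2\lambda)V_J+J|\zeta_J|^2=k\log J+o(L+V_J).$$

Consequently

$$V_J\le\frac{k\log N}{1-2\lambda}+o(L), \tag{A15}$$

with equality for $J\ge N/2$ by (A14). We also have

$$\sum|\zeta_{j-1}|\,|z^*|(N/j)^\lambda=o(L). \tag{A16}$$

Indeed, for any fixed $x\in(0,1)$, the terms with $j\le xN$ contribute $O(x^{1/4}L)$ by (A15) and the Cauchy–Schwarz inequality. The others contribute $o(L)$ by (A14). Thus all cross terms between $\zeta$ and the deterministic parts of (A12) can be dropped.

Now take $p_j=u_j$. Since $\bar\xi_j=z^*[1-(1-\lambda+O(1/j))(N/j)^\lambda]$, relations (A3), (A9), (A15), and (A16) give

$$\begin{aligned}\sum|u_j|^2&\le\lambda V_J+\mu\log N\int_0^1\Big[\big(1-(1-\lambda)x^{-\lambda}\big)^2+\lambda(1-\lambda)x^{-2\lambda}\Big]dx+o(L)\\&\le\frac{\lambda(k+\mu)}{1-2\lambda}\log N+o(L).\end{aligned}$$

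By (A13), $\ell_J=\frac12\sum|u_j|^2+o(L)$. Our choice of $\mu$ therefore prevents $\ell_J$ from crossing the stopping level, and all the estimates hold up to $J=N$.

Finally, take $p_j=(\chi_j-\pi)y_{j-1}$ and $p_j=\sqrt{L/N}(\chi_j-\pi)\mathbf e$. With (A3), these give

$$\Gamma_J=\theta\pi\bar\pi\sum y_{j-1}\cdot(y_{j-1}-z^*)+o(L),$$

$$J(z_J-y_J)=\theta\bar\pi\sum(z^*-y_{j-1})+o(\sqrt{NL}).$$

At $J=N$, relations (A14)–(A16) yield $y_N=o(\sqrt{L/N})$ and

$$z_N=\frac{\theta\bar\pi}{1-\lambda}z^*+o\big(\sqrt{L/N}\big),\qquad\Gamma_N=\frac{\theta\pi\bar\pi}{1-2\lambda}\Big(k+\frac{\lambda\mu}{1-\lambda}\Big)\log N+o(L).$$

By (A7), $\Delta_{[N]}\ge(\sigma_0+\sigma_1\mu)\log N-o(L)$, where

$$\sigma_0=k\bar\pi\Big(\frac{\theta\pi}{1-2\lambda}-\frac12\Big),\qquad\sigma_1=\frac{\theta\pi\bar\pi\lambda}{(1-\lambda)(1-2\lambda)}+\frac{\pi\theta^2\bar\pi^2}{2(1-\lambda)^2}>0.$$

If $\pi\ge1/4$, then $\sigma_0=0$. If $\pi<1/4$, then

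$$\sigma_0=-\frac{k\bar\pi(1-4\pi)}{2(1-2\pi)},\qquad \sigma_1=\frac{\pi}{2(1-2\pi)}.$$

In both cases $\sigma_0+\sigma_1\mu=\sigma_1(\mu-\mu_0)>0$.

Evaluating at any $J\in[(1-\delta)N,N]$ instead of $J=N$ changes the main term of $\Gamma_J$ by $O(\delta L)$, and those of $y_J$ and $z_J$ by $O(\delta\sqrt{L/N})$. Since $\log N\ge\epsilon L$, the event $\mathcal E$ occurs if $\delta$ is small enough. ∎

To obtain Lemma 1, fix $bw$ and take $n=2t$. On $\mathcal G_n$ we have $N_t(w)=(1+o(1))tP(w)$. Lemma 3 with $N=tP(w)/2$, together with Lemma 2, gives the upper bound. For the lower bound, apply Lemma 4 with a small $\epsilon$ and $N=\lfloor(1+\delta/2)tP(w)\rfloor$. Then $\Delta_t(bw)>0$ on $\mathcal E\cap\mathcal G_n$, and

$$\Pr(\mathcal E)\ge N^{-\alpha(\pi)-\epsilon}E[M_\infty1_{\mathcal E}]=(1-o(1))N^{-\alpha(\pi)-\epsilon}.$$

Since $\epsilon$ is arbitrary, (15) follows. ∎

## Appendix II
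## Proof of Theorem 1 and Corollary 1

*Underestimation.* We first show that, if $g(t)\to\infty$ and $n$ is large, then on $\mathcal G_n$

$$T\subseteq T_t\cap\mathcal T_t\qquad\text{for }n/2\le t<n. \tag{A17}$$

The inclusion in $\mathcal T_t$ follows from (9) and (A1). Let $w$ be an internal node of $T$ whose sons are all leaves. By minimality, $P(\cdot|bw)\ne P(\cdot|w)$ for some $b$. From time $\sqrt n$ on, the estimates at $bw$ and $w$ are within $o(1)$ of these two distributions. The earlier terms in (8) total $O(L\sqrt n)$. Hence

$$\Delta_t(bw)=tP(bw)\,D\big(P(\cdot|bw)\,\|\,P(\cdot|w)\big)+o(n)>0.$$

Thus $w$ and its ancestors are internal in $T_t$. Every internal node of $T$ arises in this way, which proves (A17).

*Upper bound.* Suppose also that $g(t)\le c\log t$ for large $t$. Let $Z_n$ be the number of superfluous nodes that win at some time in $[n/2,n)$.

If $nP(w)\ge L^5$, then on $\mathcal G_n$ the word $w$ has at least $nP(w)/4$ visits by time $n/2$. By Lemma 3, the probability that $\mathcal G_n$ holds and $bw$ is counted in $Z_n$ is at most $n^{o(1)}(nP(w))^{-\alpha}$.

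If $nP(w)<L^5$, we use only that a winner must have been visited. At most $O(L^2)$ nodes are visited in the first $cL$ steps. A later visit to $w$ before time $n$ has probability $O(nP(w))$.

In both cases the probability is at most $n^{o(1)}(nP(w))^\beta$, for any $\beta\in[-\alpha,1]$. Sum over $w$ by (5), using $\psi(\beta)\ge0$, and minimize over $\beta$. This gives

$$E[Z_n1_{\mathcal G_n}]\le n^{\gamma(c)+o(1)}+Y_n, \tag{A18}$$

where $Y_n=O(L^2)$ accounts for the early nodes with $nP(w)<L^5$. When $\gamma(c)\ge0$, this term is absorbed by the first. When $\gamma(c)<0$, the minimizing $\beta$ is negative, and (5) gives $(nP(w))^\beta\le n^{\gamma(c)+o(1)}$ for every $|w|\le cL$. All these words then have $nP(w)\ge L^5$ for large $n$, so $Y_n=0$. We may therefore drop $Y_n$ from (A18).

Let $D_t$ be the divergence between the true conditional distribution at time $t$ and $\hat P_t(\cdot|s_t)$, so that $ER_n=\sum_{t<n}ED_t$. Always $D_t\le\log(2t+d)$. On $\mathcal G_n$, a superfluous node with $j$ previous visits has an estimate within $\tilde O((j+1)^{-1/2})$ of the truth, with all probabilities at least $1/(2j+d)$. Its divergence is therefore $\tilde O(1/(j+1))$. Summed over all its visits before time $n$, this is $\tilde O(1)$.

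By (A17), on $\mathcal G_n$ and for $n/2\le t<n$, the context $s_t$ is either the true leaf or a node of $T_t\setminus T$. Each node of the latter kind is a son of a proper ancestor of a superfluous winner. At most $dcLZ_n$ such nodes occur during the interval. The times in $[n/2,n)$ at which $s_t$ is not the true leaf thus contribute at most $n^{\gamma(c)+o(1)}$ to $\sum_t ED_t$.

Let $R_n^T$ be the redundancy of the code that always uses (7) at the true leaf. By the formula preceding (A6), it satisfies (1) on every sequence. Summing over dyadic intervals, we obtain

$$ER_n\le ER_n^T+O(1)+\sum_{i=1}^{\lceil\log_2n\rceil}2^{i(\gamma(c)+o(1))}, \tag{A19}$$

where $o(1)$ refers to $i\to\infty$.

If $c<c^*$, the series converges, so (1) holds in the mean. Moreover, (A17), (A18), and the Borel–Cantelli lemma along $n=2^i$ show that almost surely $T_t=T\subseteq\mathcal T_t$ for all large $t$. Then $R_n-R_n^T$ is eventually constant. This proves part a).

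If $c>c^*$, then (A19) gives $ER_n\le n^{\gamma(c)+o(1)}$. The process $R_n$ is a submartingale, and $ER_n^+\le ER_n+1$ because $\Pr\{R_n\le-x\}\le e^{-x}$. By Doob's inequality,

$$\Pr\Big\{\max_{t\le n}R_t\ge n^{\gamma(c)+\epsilon}\Big\}\le n^{-\epsilon+o(1)}.$$

This is summable along powers of two, which gives the almost sure upper bound in (13).

*Lower bound.* Define

$$\eta_t=1-\sum_a\sqrt{\Pr(a|x_1\cdots x_t)\,\hat P_t(a|s_t)},\qquad\Xi_n=\sum_{t<n}\eta_t.$$

The conditional mean of $e^{-(R_{t+1}-R_t)/2}$ is $1-\eta_t$. Hence $e^{\Xi_n-R_n/2}$ is a nonnegative supermartingale. By its almost sure boundedness and by Jensen's inequality,

$$R_n\ge2\Xi_n-O(1)\ \text{ almost surely},\qquad ER_n\ge2E\Xi_n. \tag{A20}$$

As $\Xi_n$ is nondecreasing, it suffices to bound it from below along a geometric sequence.

Let $g(t)=c\log t$ with $c^*<c\le1/H$. The uniform source with $c=1/\log d$ has $\gamma(c)=1$ and is covered by Theorem 2, so exclude that case. Fix $0<\epsilon<\gamma(c)/4$. Let $\omega(\beta)=1+c\psi'(\beta)$ be the derivative of the bracket in (12). We claim that some $\beta\ge-\alpha$ satisfies

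$$\omega(\beta)>0,\qquad(\alpha+\beta)\,\omega(\beta)\le\epsilon,\qquad\beta+c\psi(\beta)\ge\gamma(c). \tag{A21}$$

If $\omega(-\alpha)>0$, take $\beta=-\alpha$. Otherwise $\omega$ has a zero in $[-\alpha,1]$, since $\omega(1)=1-cH\ge0$. The source is then not uniform, so $\omega$ is strictly increasing, and a point slightly to the right of the zero will do. Write $\omega=\omega(\beta)$, and note that $\omega\le1$.

We place the superfluous winners exactly at the depth limit, where no descendant can displace them. Let $h=\lfloor cL\rfloor-1$. During the interval

$$I=[e^{h/c},e^{(h+1)/c})\subset[0,n)$$

the greatest permitted depth is $h$. Let $b$ and $s$ attain the maximum in (4). Let $\mathcal W$ be the set (6) of words of length $h-1$ that begin with $s$. For $w\in\mathcal W$, the node $bw$ has share $\pi^*$. Put

$$N_w=\lfloor e^{(h+1/2)/c}P(w)\rfloor=n^{\omega+o(1)}.$$

Apply Lemma 4 to each $bw$, with $N=N_w$ and with $\min\{\epsilon,\omega/2\}$ in place of $\epsilon$. We obtain events $\mathcal E_w$ and martingales $M^w$ with a common bound $B=n^{\omega(\alpha+\epsilon)+o(1)}$. Decreasing $\delta$ only enlarges the events, so we may assume that $1-\delta>e^{-1/(2c)}$. By (6) and (A21),

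$$\frac{|\mathcal W|}B\ge n^{\beta+c\psi(\beta)-(\alpha+\beta)\omega-\epsilon\omega-o(1)}\ge n^{\gamma(c)-3\epsilon}. \tag{A22}$$

Distinct words of the same length are never visited at the same time. The martingales $M^w$ therefore change at disjoint times, and their final values are uncorrelated. Thus $\sum_wM^w_\infty$ has mean $|\mathcal W|$ and variance at most $B|\mathcal W|$. By the inequalities of Chebyshev and Markov,

$$\sum_wM^w_\infty\ge\frac34|\mathcal W|\qquad\text{and}\qquad\sum_wM^w_\infty1_{\mathcal E_w^c}\le\frac14|\mathcal W|,$$

except with probability $O(B/|\mathcal W|+e^{-\sqrt L})$. When both hold, at least $|\mathcal W|/(2B)$ of the events $\mathcal E_w$ occur.

Suppose that $\mathcal E_w\cap\mathcal G_n$ occurs. By (A1), the visits to $w$ numbered $J+1$, for $(1-\delta)N_w\le J\le N_w$, all fall in $I$. By (A2), at least $\pi^*\delta N_w/2$ of them are visits to $bw$. At each of these, $bw$ belongs to $\mathcal T_t$ by (9), wins, and has the greatest permitted depth. Hence $s_t=bw$.

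The estimate at $bw$ then has coordinate $(1+o(1))z_J+O(1/N_w)$. A distribution with coordinate $u$ gives $\eta_t\ge\rho|u|^2/8$, so $\eta_t$ is at least a constant multiple of $L/N_w$. For large $n$, the word $w$ therefore contributes at least $2$ to $\Xi_n$.

Different words contribute at different times. By (A22), $\Xi_n\ge n^{\gamma(c)-3\epsilon}$, except with a probability that is summable along $n=2^i$. Since $\epsilon$ is arbitrary, (A20) completes the proof of part b). ∎

*Proof of Corollary 1:* Part a) follows from $c^*<1/\log d\le1/H$; see (14).

For part b), take a memoryless source and let $P(0)\to1$. Then $\pi^*\to1$, so $c^*\to0$ by (14), while $1/H\to\infty$. Eventually $c^*<c\le1/H$.

In part c), Theorem 1 a) gives (1). Relations (A17) and (A18) hold for every $c>0$, and $\gamma(c)\to-\alpha$ as $c\to0$. This gives the upper bound on $\Pr\{T_t\ne T\}$. For the lower bound, apply Lemma 1 to a fixed superfluous node of share $\pi^*$. By (9) and Lemma 2, that node lies in $\mathcal T_t$ except with negligible probability. ∎

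## Appendix III
## Proof of Theorem 2

Here the nodes at the depth limit have bounded expected counts, so we use Poisson approximation in place of Lemma 4. Let $h$ be large, $n=d^{h+1}$, and $r=\lceil\sqrt h\rceil$. During $[d^h,n)$ the greatest permitted depth is $h$. On $\mathcal G_n$, by (9) and (A1), every word of length $h-r$ is in the candidate tree by time $d^h/2$.

Let $i_0\ge1$ be a constant to be chosen, and put $i_1=(d+1)i_0$. Inside $[d^h/2,d^h)$ choose successive disjoint intervals $I_{r-1},I_{r-2},\dots,I_{i_0}$, where $I_i$ has length $\lfloor d^h/(4i^2)\rfloor$.

Consider the words $v=bw$ of length $h$ for which $w$ has no period smaller than $h/2$. This excludes only $O(d^{h/2})$ words. For each such $v$, define three events.

1) For every $i_0\le i<r$, the suffix of $v$ of length $h-i$ is visited at least $d+1$ times during $I_i$.

2) The word $w$ is not visited during $[h,d^h)$.

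3) During $[d^h+2h,n)$, the word $w$ is visited exactly $i_1+2$ times. The first visit is through a son other than $v$ and is followed by $0$. The others are through $v$ and are followed by $1$.

The count in 1) has mean asymptotic to $d^i/(4i^2)$. Its variance is at most three times its mean, because two occurrences of a word of length $l$ at distance $j<l$ have joint probability at most $d^{-l-j}$. By Chebyshev's inequality, we can fix $i_0$ so that 1) fails with probability at most $e^{-d}/2$.

For 2) and 3) we use [16, Theorem 2]. Suppose that each indicator $X_i$ in a family is independent of those outside a neighborhood of $i$. Then the family is within total variation distance $4(b_1+b_2)$ of independent Poisson variables with the same means. Here $b_1$ is the sum of $EX_i\,EX_j$ over neighboring pairs, and $b_2$ is the sum of $EX_iX_j$ over distinct neighboring pairs.

Apply this to the occurrences of the $d^2$ words $b'wa$, with overlapping occurrences as neighbors. The restriction on the period gives $b_1+b_2=O(hd^{-h/2})$. Hence the probability of 2) tends to $e^{-d}$, and that of 3) tends to a positive constant, uniformly in $v$. Event 3) is independent of 1) and 2), since it depends on different symbols. The number $Z$ of words $v$ for which all three events occur therefore has $EZ\ge\epsilon n$, for a constant $\epsilon>0$.

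Changing one symbol affects the visits of $O(h)$ words of each length. It thus changes $Z$ by $O(hrd^r)=n^{o(1)}$. McDiarmid's bounded differences inequality [17] gives

$$\Pr\{Z<\epsilon n/2\}\le\exp(-n^{1-o(1)}).$$

From the words counted by $Z$, discard the $O(h)$ whose father is visited during $[0,h)$ or $[d^h,d^h+2h)$. Let $v=bw$ be a remaining word, and assume $\mathcal G_n$. Event 1) puts its suffix of length $h-i_0$ in the candidate tree by time $d^h$. The first $i_1$ visits to $v$ then put $v$ itself in the tree.

At a visit to $v$ preceded by $j$ others, the son gives the symbol $1$ probability $(j+\frac12)/(j+\frac d2)$, while the father gives it $(j+\frac12)/(j+1+\frac d2)$. Every term of (8) is therefore positive. At its last visit before time $n$, the node $v$ wins and has the greatest permitted depth, so it is selected. It then assigns probability greater than $2/3$ to a symbol whose true probability is $1/d$. Thus $\eta_t$ exceeds a positive constant at that time.

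Distinct words $v$ give distinct times. By the Borel–Cantelli lemma, almost surely $\Xi_n$ is at least a constant multiple of $n$ for all large $n=d^{h+1}$, and the same bound holds in the mean. Monotonicity of $\Xi_n$ and (A20) complete the proof. ∎

## References

[1] J. Rissanen, "A universal data compression system," *IEEE Trans. Inform. Theory*, vol. 29, no. 5, pp. 656–664, 1983.

[2] M. J. Weinberger, J. J. Rissanen, and M. Feder, "A universal finite memory source," *IEEE Trans. Inform. Theory*, vol. 41, no. 3, pp. 643–652, 1995.

[3] J. Rissanen, "Complexity of strings in the class of Markov sources," *IEEE Trans. Inform. Theory*, vol. 32, no. 4, pp. 526–532, 1986.

[4] G. Furlan, "Contribution à l'étude et au développement d'algorithmes de traitement du signal en compression de données et d'images," Ph.D. dissertation, Université de Nice, 1990 (as described in [2]).

[5] P. Bühlmann and A. J. Wyner, "Variable length Markov chains," *Ann. Statist.*, vol. 27, no. 2, pp. 480–513, 1999.

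[6] A. Garivier and F. Leonardi, "Context tree selection: A unifying view," *Stochastic Process. Appl.*, vol. 121, no. 11, pp. 2488–2506, 2011.

[7] R. van Handel, "On the minimal penalty for Markov order estimation," *Probab. Theory Related Fields*, vol. 150, pp. 709–738, 2011.

[8] I. Csiszár and P. C. Shields, "The consistency of the BIC Markov order estimator," *Ann. Statist.*, vol. 28, no. 6, pp. 1601–1619, 2000.

[9] I. Csiszár, "Large-scale typicality of Markov sample paths and consistency of MDL order estimators," *IEEE Trans. Inform. Theory*, vol. 48, no. 6, pp. 1616–1628, 2002.

[10] I. Csiszár and Z. Talata, "Context tree estimation for not necessarily finite memory processes, via BIC and MDL," *IEEE Trans. Inform. Theory*, vol. 52, no. 3, pp. 1007–1016, 2006.

[11] W. Bryc and A. Dembo, "Large deviations for quadratic functionals of Gaussian processes," *J. Theoret. Probab.*, vol. 10, pp. 307–332, 1997.

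[12] B. Bercu, F. Gamboa, and A. Rouault, "Large deviations for quadratic forms of stationary Gaussian processes," *Stochastic Process. Appl.*, vol. 71, pp. 75–90, 1997.

[13] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. New York: Springer, 1998.

[14] R. E. Krichevsky and V. K. Trofimov, "The performance of universal encoding," *IEEE Trans. Inform. Theory*, vol. 27, no. 2, pp. 199–207, 1981.

[15] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, no. 1, pp. 100–118, 1975.

[16] R. Arratia, L. Goldstein, and L. Gordon, "Two moments suffice for Poisson approximations: The Chen–Stein method," *Ann. Probab.*, vol. 17, no. 1, pp. 9–25, 1989.

[17] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge, U.K.: Cambridge Univ. Press, 1989, pp. 148–188.
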